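# A Short Proof for Rumor Source Detection on Regular Trees under Probabilistic Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A rumor spreads from an unknown node of a tree with independent exponential delays, and each infected node reports its state independently with probability $p$. Karamchandani and Franceschetti showed that, on regular trees of degree at least three, the rumor centrality estimator comes within $\epsilon$ of its full-information detection probability once $p$ exceeds a threshold. We give a short proof of a stronger statement: the limiting detection probability exists and is the same for every $p>0$. The proof needs only Pólya's urn and the weak law of large numbers. We also show that their companion theorem on geometric trees is false as stated, and prove it when the tree has no leaves or $p$ exceeds an explicit bound.**

## I. Introduction

Suppose that a rumor has been spreading through a network for a long time, and that a random sample of the nodes it has reached come forward. We would like to locate the origin of the rumor from this sample, and to know how much accuracy is lost because the other nodes stay silent.

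Shah and Zaman [1] introduced the *rumor centrality estimator* for the case in which all infected nodes are observed, and in [2] they computed its limiting detection probability on regular trees. Karamchandani and Franceschetti [3] let each node report with probability $p$ and applied the estimator to the subtree spanned by the reporting nodes. Their main theorem [3, Theorem III.1] states that, on a regular tree of degree $d\ge3$, sampling costs at most $\epsilon$ in detection probability when $p$ is above a threshold depending on $\epsilon$. Their proof combines the urn limit from [2] with an estimate of the number of leaves of the infected tree and three Chernoff bounds. They leave open whether the threshold can be improved, and we know of no later proof of the theorem.

We give a simpler proof, which also removes the threshold. Stop the spread a fixed time before the observation. Each node on the boundary of the infection then starts an independent copy of the same process. By the law of large numbers, each branch of the reported tree has size nearly proportional to its earlier boundary. The sampling probability affects only the constant of proportionality, which cancels when branches are compared. No leaf count or tail bound is needed, and the constant is never computed.

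The urn description of the boundary comes from [2] and is also used in [4], [5]. Cutting a population at an earlier time and averaging over the resulting subpopulations is a classical device in branching processes, used in particular by Nerman [6]. His limit theory for random characteristics offers a heavier route to our conclusion, and we use none of its results. Trees revealed by paths to randomly sampled nodes also appear in [7], where the goal is to estimate their size. A different source estimator for partial observations, the Jordan center, is studied in [8], [9].

Section II fixes the model, and Section III proves the main theorem. Section IV, which is not needed for that proof, corrects the companion result of [3] on geometric trees. Section V concludes.

## II. Problem setup and notation

Let $\mathcal G$ be an infinite, locally finite tree, rooted at the source $v^*$. Denote the neighbors of $v^*$ by $u_1,\dots,u_d$. *Branch $i$* consists of $u_i$ and its descendants. "With high probability" means with probability tending to $1$ as the time $t$ tends to infinity.

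### A. Spreading Model

We use the *Susceptible-Infected (SI)* model. The edges carry independent exponential delays of mean $1$. A node is infected at time $t$ if the delays on its path from $v^*$ sum to at most $t$. Let $T_i(t)$ be the number of infected nodes in branch $i$.

### B. Rumor Centrality

In a tree with $n$ nodes, let $T_w^v$ be the size of the subtree of $w$ when the tree is rooted at $v$. The rumor centrality of $v$ is
$$R(v)=n!\Big/\prod_w T_w^v .$$
The estimator returns a node maximizing $R$. Our results hold for any rule for breaking ties.

### C. Rumor Centrality under Sampling

Mark each node of $\mathcal G$ with probability $p\in(0,1]$, independently of the other marks and of the delays. A node *reports* if it is marked and infected. The *reported tree* is the smallest subtree containing all reporting nodes. Let $\mathcal C_t^p$ be the event that the reported tree at time $t$ is nonempty and that the estimator, applied to it, returns $v^*$.

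Call a node *visible* if it or one of its descendants reports. Visible nodes are infected. Let $X_i(t)$ be the number of visible nodes in branch $i$, and let $X(t)=\sum_i X_i(t)$. The following is the balance criterion of [1], written for the reported tree.

**Proposition II.1.** *Whenever the infected tree is finite,*
$$2\max_i X_i(t)<X(t)\ \Longrightarrow\ \mathcal C_t^p\ \Longrightarrow\ 2\max_i X_i(t)\le X(t)+1 .$$

*Proof.* If the first inequality holds, at least two branches contain reporting nodes, so $v^*$ lies in the reported tree. It also does so if $\mathcal C_t^p$ holds. In both cases the reported tree consists of $v^*$ and the visible nodes, and has $n=X(t)+1$ nodes.

If $w$ is a child of $v$ in this tree, then cancelling common factors gives
$$\frac{R(w)}{R(v)}=\frac{T_w^{v^*}}{n-T_w^{v^*}} .$$
If every $X_i(t)<n/2$, all these ratios are less than $1$, so $v^*$ is the unique maximizer. If some $X_i(t)>n/2$, then $R(u_i)>R(v^*)$. ∎

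## III. Regular trees

Let $\mathcal G$ be $d$-regular with $d\ge3$. Every node is eventually infected. A node at distance $r$ from $v^*$ is infected by time $t$ with probability at most $t^r/r!$, so
$$\mathbb E\,T_i(t)\le\sum_{r\ge1}(d-1)^{r-1}\frac{t^r}{r!}<\infty. \tag{1}$$

The *boundary* is the set of uninfected nodes whose parent is infected. Let $Z_i(t)$ count the boundary nodes in branch $i$, and let $Z(t)=\sum_i Z_i(t)$. By memorylessness, each infection picks a uniformly random boundary node and replaces it by its $d-1$ children. In particular,
$$Z_i(t)=1+(d-2)T_i(t)\ge T_i(t). \tag{2}$$

We use Pólya's urn theorem (see, e.g., [10]). An urn starts with $x$ white and $y$ black balls, and at each step a uniformly drawn ball is returned with $k$ more of its color. The theorem says that the fraction of white balls converges almost surely to a $\mathrm{Beta}(x/k,y/k)$ variable. Coloring branch $i$ white and the others black gives
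$$\frac{Z_i(t)}{Z(t)}\to W_i\quad\text{a.s.},\qquad W_i\sim\mathrm{Beta}\Big(\frac1{d-2},\frac{d-1}{d-2}\Big). \tag{3}$$
We write $I_x(\cdot,\cdot)$ for the Beta distribution function at $x$.

**Theorem III.1.** *For the SI model with exponential delays on the $d$-regular tree, $d\ge3$, and for every $p\in(0,1]$, the limit $\alpha_d^p=\lim_{t\to\infty}\mathbb P(\mathcal C_t^p)$ exists and*
$$\alpha_d^p=\alpha_d^1=d\,I_{1/2}\Big(\frac1{d-2},\frac{d-1}{d-2}\Big)-(d-1).$$

This contains [3, Theorem III.1], which asserts that $\alpha_d^p\ge\alpha_d^1-\epsilon$ whenever $p>(7-14\delta)/(7+2\delta)$, for a suitable $\delta=\delta(\epsilon)\in(0,1/2)$.

*Proof.* Let $m(h)=\mathbb E X_1(h)$. By (1) it is finite. Since $m(h)\ge p\,\mathbb E T_1(h)$, it tends to infinity with $h$. Given $\eta>0$, fix $h$ so large that $m=m(h)$ satisfies $m>2$ and $(m+2)/(m-2)<1+\eta$.

By Lemma III.2 below, with high probability
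$$(m-2)Z_i(t-h)\le X_i(t)\le(m+2)Z_i(t-h)\quad\text{for all } i. \tag{4}$$
On this event, $X_i(t)/X(t)$ is within a factor $1+\eta$ of $Z_i(t-h)/Z(t-h)$. Since $\eta$ is arbitrary, (3) gives
$$X_i(t)/X(t)\to W_i\quad\text{in probability}.$$
Moreover, $X(t)\to\infty$ almost surely and $\mathbb P(\max_iW_i=1/2)=0$. Proposition II.1 therefore yields
$$\lim_{t\to\infty}\mathbb P(\mathcal C_t^p)=\mathbb P\big(\max_iW_i<1/2\big)=1-d\,\mathbb P(W_1>1/2).$$
The last step holds because $\sum_iW_i=1$, so the events $\{W_i>1/2\}$ are disjoint. This is the stated formula. ∎

**Lemma III.2.** *For every fixed $h>0$, the bounds (4) with $m=m(h)$ hold with high probability.*

*Proof.* Put $s=t-h$. Branch $i$ is the disjoint union of the $T_i(s)$ nodes infected by time $s$ and the subtrees rooted at its $Z_i(s)$ boundary nodes. Let $\xi_k$ count the nodes of the $k$th subtree that are visible at time $t$. By (2),
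$$0\le X_i(t)-\sum_{k=1}^{Z_i(s)}\xi_k\le Z_i(s). \tag{5}$$

Condition on the spread up to time $s$. The subtrees are disjoint, uninfected copies of a branch, and the remaining delays on the edges entering them are independent exponentials of mean $1$. Whether a node is visible depends only on the reports in its own subtree. Hence the $\xi_k$ are conditionally independent copies of $X_1(h)$.

By the weak law of large numbers, the probability $g(n)$ that the average of $n$ such copies differs from $m$ by more than $1$ tends to $0$. Since $Z_i(s)\to\infty$ almost surely, $\mathbb E\,g(Z_i(s))\to0$. Dividing (5) by $Z_i(s)$ shows that $|X_i(t)/Z_i(s)-m|\le2$ with high probability, for each of the $d$ branches. ∎

## IV. Geometric trees

We turn to the companion result of [3]. For a node $v$ in branch $i$, let $n^i(v,r)$ count the nodes of that branch at distance exactly $r$ from $v$.

**Definition IV.1.** Let $a>0$ and $0<b\le c$. The tree $\mathcal G$ is *geometric* if
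$$br^a\le n^i(v,r)\le cr^a\qquad(r\ge1) \tag{6}$$
holds for every $i$ with $v=u_i$. It is *uniformly geometric* if (6) holds for every $i$ and every $v$ in branch $i$.

The first notion follows [2], and the second is the one used in [3]. Theorem IV.2 of [3] asserts that $\mathbb P(\mathcal C_t^p)\to1$ for every $p>0$ on a uniformly geometric tree with $d>1+c/b$. Its proof selects a distant descendant of an arbitrary node, which presumes that there are no leaves. We first give a valid version, and then show that some additional hypothesis is necessary.

**Theorem IV.2.** *Let $\mathcal G$ be geometric with $d>1+c/b$. Then $\mathbb P(\mathcal C_t^p)\to1$ if either (i) $\mathcal G$ has no leaves and $p>0$, or (ii) $p>c/(b(d-1))$.*

*Proof.* Fix $\eta\in(0,1/2)$. As in [1], the following holds with high probability.

**(S)** All nodes within distance $(1-\eta)t$ of $v^*$ are infected, and none beyond distance $(1+\eta)t$ is.

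Indeed, it suffices to check the $O(t^{1+a})$ nodes whose distance is at most $(1-\eta)t$ or equal to $\lfloor(1+\eta)t\rfloor+1$. By the Chernoff bound for sums of exponentials, each of them violates (S) with probability exponentially small in $t$.

In case (i), each node within distance $(1-2\eta)t$ starts a descending path of $\lfloor\eta t\rfloor$ nodes. This path has no mark with probability $(1-p)^{\lfloor\eta t\rfloor}$. By (S) and a union bound, all nodes within that distance are visible with high probability. In case (ii), the marked nodes within that distance are visible, and their proportion in each branch tends to $p$ in probability.

Put $q=1$ in case (i) and $q=p$ in case (ii), and let $V(x)=x^{1+a}/(1+a)$. Summing (6) shows that, with high probability,
$$(qb-\eta)\,V\big((1-2\eta)t\big)\le X_i(t)\le(c+\eta)\,V\big((1+\eta)t\big)\quad\text{for all } i.$$
Since $c<(d-1)qb$, for small $\eta$ each $X_i(t)$ is less than the sum of the others. Proposition II.1 completes the proof. ∎

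Only case (ii) applies to uniformly geometric trees, because these always have leaves. To see this, choose $r$ with $br^a>2$. Every descending path of $2r+1$ nodes in a branch then contains a node with at least two children, and without leaves this would force exponential growth.

**Proposition IV.3.** *There are a uniformly geometric tree with $a=1$ and $d>1+c/b$, and a value $p>0$, for which $\mathbb P(\mathcal C_t^p)\to0$.*

*Proof.* For a tree $H$, let $n_H(v,r)$ be the size of the sphere of radius $r$ about $v$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Lemma IV.4 below provides a tree $U$ of maximum degree $3$ with $n_U(v,r)\asymp r$. Fix a large even integer $L$. We build two trees $A$ and $B$ satisfying
$$r/L\lesssim n_H(v,r)\lesssim Lr\qquad\text{for all } v \text{ and all } r\ge1. \tag{7}$$

To form $A$, attach a path of $L$ new nodes to every node of $U$. Suppose $v$ is $j$ steps along the path at $x\in U$, where $0\le j\le L$. A sphere about $v$ contains at most two nodes of this path. Its other nodes correspond to at most $L+1$ spheres of $U$ about $x$, each of radius at most $r$. This gives the upper bound. For the lower bound, use $n_A(v,r)\ge1$ when $r\le2L$, and $n_A(v,r)\ge n_U(x,r-j)$ otherwise.

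To form $B$, first subdivide each edge of $U$ into $L^2$ edges, obtaining $U'$. We claim that $n_{U'}(v,r)\asymp k$, where $k=\lceil r/L^2\rceil$. Take an original node $x$ at distance less than $L^2$ from $v$.

- Each node of the sphere lies on an original edge with an endpoint at $U$-distance between $k-2$ and $k+1$ from $x$. Each such edge contains at most two sphere nodes. This gives the upper bound.
- Each original node at $U$-distance $k+1$ from $x$ is within distance $3L^2$ of a sphere node. Each sphere node is that close to boundedly many original nodes. This gives the lower bound.

Now attach $L$ new leaves to every node of $U'$, obtaining $B$. For $x\in U'$ and $r\ge1$,
$$n_B(x,r)=n_{U'}(x,r)+L\,n_{U'}(x,r-1)\asymp L+r/L.$$
A new leaf $v$ at $x$ has $n_B(v,1)=1$, and $n_B(v,r)=n_B(x,r-1)-\mathbf 1_{\{r=2\}}$ for $r\ge2$. Thus $B$ also satisfies (7).

Both trees therefore satisfy (6) at every node, with $a=1$ and common constants $b\asymp1/L$ and $c\asymp L$. Set $d=\lfloor c/b\rfloor+2\asymp L^2$ and $p=1/L$. Let branch $1$ be a copy of $A$ and let the other branches be copies of $B$, each rooted at a node of $U$. Apply (S) with $\eta=1/4$.

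In branch $1$, there are $\gtrsim t^2$ attached paths within distance $3t/4$ of $v^*$. Each independently has a mark in its far half with probability at least $1-e^{-1/2}$, and it then contributes at least $L/2$ visible nodes. Hence $X_1(t)\gtrsim Lt^2$ with high probability.

In each other branch, for large $t$ there are $\lesssim t^2/L^2$ nodes of $U'$ within distance $2t$ of $v^*$. Since $pL=1$, with high probability they carry $\lesssim t^2/L^2$ marked new leaves. Unmarked leaves are not visible, so
$$\sum_{i\ge2}X_i(t)\lesssim d\,t^2/L^2\lesssim t^2 .$$
For $L$ large enough, $X_1(t)>1+\sum_{i\ge2}X_i(t)$ with high probability, and detection fails by Proposition II.1. ∎

Trees whose balls grow polynomially about every node appear in [11]. We need control of spheres, so we give a direct construction.

**Lemma IV.4.** *There is an infinite tree $U$ of maximum degree $3$ with $n_U(v,r)\asymp r$ for all $v$ and all $r\ge1$.*

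*Proof.* Let $\nu(y)$ be the exponent of $2$ in the positive integer $y$. Each value $k$ of $\nu$ recurs with period $2^{k+1}$. The nodes of $U$ are the pairs $(S,y)$, where $S$ is a finite set of nonnegative integers and $y\ge0$ is an integer height. For $y\ge1$, join $(S,y-1)$ to $(S\setminus\{\nu(y)\},y)$. Every node has one upper neighbor and either zero or two lower neighbors, and any two upward rays merge. So $U$ is a tree of maximum degree $3$.

For $1\le s\le y$, put $D=\{\nu(y-s+1),\dots,\nu(y)\}$. The number of nodes reached from $(S,y)$ by $s$ downward steps is $2^{|D|}$ if $S\cap D=\emptyset$, and is zero otherwise. If $2^k\le s<2^{k+1}$, then $s$ consecutive integers include every valuation below $k$ and one or two multiples of $2^k$. Hence $s\le2^{|D|}\le4s$.

Fix $v=(S,y)$ and $r$. A path of length $r$ from $v$ makes $r-s$ upward steps to a turning node at height $z=y+r-s$, and then $s$ downward steps. Let $N_s$ count these paths. Then $N_0=1$, and $N_s\le4s$ for $s\ge1$. When $s<r$, the turning node has two lower neighbors, whose sets differ exactly in the element $\nu(z)$.

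For the upper bound, suppose that $s\ge2$, that $N_s>0$, and that $N_{s'}>0$ for some $s'>s$. Then $s-1$ downward steps are possible from both lower neighbors. One of their sets contains $\nu(z)$, so
$$\nu(z)\notin\{\nu(z-s+1),\dots,\nu(z-1)\}. \tag{8}$$
This forces $s\le2^{\nu(z)+1}$. If $s\in(2^\ell,2^{\ell+1}]$, it follows that $2^\ell$ divides $y+r-s$, which holds for only one $s$ in that interval. Counting separately the terms $s=0$, $s=1$ and the largest $s$ with $N_s>0$, we get
$$n_U(v,r)\le5+4r+\sum_{\ell\ge0:\,2^\ell<r}4\cdot2^{\ell+1}\lesssim r.$$

For the lower bound we may assume $r\ge4$, since all spheres are nonempty. Choose $\ell$ with $2^{\ell+2}\le r<2^{\ell+3}$, and then $s\in(2^\ell,2^{\ell+1}]$ with $2^\ell\mid y+r-s$. Then $r-s\ge s$, and (8) holds. From the lower neighbor on the path to $v$, we can take $s-1$ downward steps toward $v$. By (8), $s-1$ downward steps are also possible from the other lower neighbor. Thus $N_s\ge s-1\ge2^\ell>r/8$. ∎

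## V. Conclusions and future work

On regular trees of degree at least three, independent sampling at any fixed positive rate leaves the limiting detection probability of rumor centrality unchanged. On geometric trees with $d>1+c/b$, the same holds when there are no leaves, but it can fail otherwise. Two natural questions remain: how fast $p$ may decrease with $t$ on regular trees, and what the best threshold for $p$ is on uniformly geometric trees.
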